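# Near-Tight Space Bounds for Keyword-Based Targeted Influence Maximization with Short Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An advertising platform can speed up targeted influence maximization by storing reverse reachable sets for every keyword, as Li, Zhang and Tan proposed. Such an index is large, while queries contain only a few keywords. We ask how much smaller any index can be.

Consider $n$ users, $T$ keywords, and at most $N$ edges and profile entries, each written with logarithmically many bits. Fix a query length $q\ge2$ and an approximation ratio $\rho<1$. Let the seed budget $k$ be at most a small constant fraction of $n$ and at most $N/q$. When computation is unrestricted, we prove that the smallest index has worst-case size
$$\min\{N,\;Tn,\;kT^{\lceil\rho q\rceil}\}$$
bits, up to a factor $e^{O(\sqrt{\ln T})}\,\mathrm{polylog}(nT)$. The three terms correspond to storing the input, per-keyword samples, and the answers to shorter queries. The lower bound is unconditional and uses a Behrend-type construction. Some loss in it is unavoidable: for $k=1$, $q=3$, $T=n$ and $1/3<\rho<1/2$, the optimal size is $n^{2-o(1)}$ but also $o(n^2)$.

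## 1. INTRODUCTION

A *Keyword-Based Targeted Influence Maximization* (KB-TIM) query asks for $k$ seed users who best spread an advertisement among the users interested in its keywords. Li, Zhang and Tan [17] introduced the query and answered it with ratio $1-1/e-\varepsilon$ from precomputed samples. Their RR and IRR indexes keep a separate sample for every keyword. With 200 keywords, these indexes occupy tens of gigabytes on Twitter, although the queries in their experiments have at most six keywords.

Short queries suggest another design. We could store the best seeds for every set of $t$ keywords, and answer a query of $q$ keywords from its best $t$-subset. This gives ratio $t/q$ in space about $kT^t$. It is natural to hope for an index that is much smaller than both designs, perhaps by combining a partial table with pruned samples or by accepting a weaker ratio.

We show that there is no such index in the worst case. Two standard arguments fall short of this conclusion. The first uses one keyword to point at a small group of users and another to hide which of them is best. It stops at ratio $1/2$ and has only $T^2$ queries in which to hide information. The second assigns one codeword of an error-correcting code to each user. It handles smaller ratios but hides only about one bit per user. We need almost $T$ bits per user, even though the answers may be far from optimal.

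We make the following contributions.

1. For every fixed query length $q\ge 2$ and ratio $\rho<1$, we determine the optimal index size up to a factor $T^{o(1)}\mathrm{polylog}\,n$, under mild conditions on $k$ (Theorem 1). The lower bound is the new part. The matching upper bounds use known techniques and unrestricted computation.
2. We give the lower bound explicitly for all $q\le T$ (Theorem 2). It applies to randomized indexes of any form. When $kT\le n/2$ and $\rho>1/q$, it holds even if the profiles are public and each user has at most one keyword.
3. For one seed, three keywords, $T=n$ and $1/3<\rho<1/2$, we give an index of $o(n^2)$ bits. Improving our loss factor to $e^{o(\sqrt{\ln n})}$ in this case would improve Behrend's bound for the Ruzsa–Szemerédi problem (Theorem 3).

Section 2 reviews the background, and Section 3 defines the problem. Sections 4 and 5 prove the lower and upper bounds. Section 6 studies the remaining gap. Related work is discussed in Section 7, and Section 8 concludes.

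## 2. PRELIMINARY

### 2.1 Targeted Influence Maximization

An *instance* is a directed graph on $n$ users under the independent cascade model [16], together with a weight $a_{w,v}\ge0$ for each of $T$ keywords $w$ and each user $v$. This weight is the product $tf_{w,v}\cdot idf_w$ in [17]. We assume that weights are integers and edge probabilities are rationals, all with $O(\log (nT))$ bits. For a seed set $S$ and a keyword set $Q$, let
$$f_w(S)=\sum_v a_{w,v}\Pr[S\text{ activates }v],\qquad f_Q=\sum_{w\in Q}f_w,\qquad OPT_Q=\max_{|S|\le k}f_Q(S).$$
Seeds activate themselves. Each $f_Q$ is monotone and submodular, and hence subadditive.

### 2.2 Reverse Reachable Sets

Let $W_w=\sum_v a_{w,v}$. To draw an *RR set* for $w$, choose a root $v$ with probability $a_{w,v}/W_w$, keep each edge with its probability, and collect the users that can reach $v$. The resulting set $R$ satisfies [8, 17]
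$$f_w(S)=W_w\Pr[R\cap S\ne\emptyset].\tag{1}$$

For maximum budget $k$, the RR index stores $O(\varepsilon^{-2}k\log n\cdot W_w/OPT_{\{w\}})$ such sets for $w$. By (1), their expected size is at most $n\,OPT_{\{w\}}/W_w$. The index therefore holds $O(\varepsilon^{-2}kTn\log n)$ user identifiers in expectation.

## 3. THE SIZE OF A KEYWORD INDEX

### 3.1 Problem Definition

**Definition 1.** An *index of size $s$* consists of a builder and a query algorithm. The builder maps an instance to a string of at most $s$ bits. The query algorithm receives this string and a set $Q$ of at most $q$ keywords, and returns a set $S$ of at most $k$ users. The two may share random bits and may take any amount of time. The index has *ratio $\rho$* if, for each instance and each query, $f_Q(S)\ge\rho\,OPT_Q$ with probability at least $1/2$.

The budget $k$ is known to the builder, which only makes a lower bound stronger. An index of expected size $s$ and success probability $3/4$ meets the definition once it is cut off at $4s$ bits.

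**Table 1: Notation**

| Notation | Meaning |
|---|---|
| $n$, $T$ | numbers of users and keywords |
| $N$ | bound on the number of edges plus nonzero weights |
| $k$, $q$, $\rho$ | seed budget, maximum query length, ratio |
| $s^*$ | least size of an index for these parameters |
| $\Lambda$ | $\sqrt{\ln T\cdot\ln q}$ |

### 3.2 Main Result

**Theorem 1.** *Fix $q\ge2$ and $0<\rho<1$. There is a constant $c$ such that, whenever $T\ge q$, $1\le k\le n/c$ and $N\ge qk$,*
$$B\,e^{-c\sqrt{\ln T}}-3\;\le\; s^*\;\le\; c\,B\ln^3(nT),\qquad\text{where } B=\min\{N,\,Tn,\,kT^{\lceil\rho q\rceil}\}.$$

**Example 1.** The default setting of [17] has $q=5$ and $\rho=1-1/e-0.1$, so $B=\min\{N,Tn,kT^3\}$. If $T^2\ge n/k$ and $N\ge Tn$, every index needs $n/T^{o(1)}$ bits per keyword. The size bound of the RR index can then be improved by its factor $k$, and by nothing more than a further $T^{o(1)}\mathrm{polylog}\,n$.

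**Example 2.** Let $T\ge n/k$ and $N\ge Tn$. At ratio $1/q$, it suffices to store $k$ seeds and a rank for each keyword. At every fixed larger ratio, $n/T^{o(1)}$ bits per keyword are necessary, nearly as many as for ratio $0.99$.

## 4. LOWER BOUND

### 4.1 Isolated Query Systems

We want many queries, each of which singles out one group of users and says little about any other group.

**Definition 2.** A *probe* is a pair $(h,Q)$, where $h$ is a label called a *hub* and $Q$ is a set of exactly $q$ keywords. Given a set of probes, let $\Gamma(h)$ be the union of the keyword sets of the probes with hub $h$. The set is an *$r$-isolated system* if:

- **(I1)** distinct probes with the same hub have disjoint keyword sets;
- **(I2)** $|Q\cap\Gamma(h')|\le r$ for every probe $(h,Q)$ and every hub $h'\neq h$.

Deleting probes preserves both conditions.

**Example 3.** Give hub $h'$ the sets {music, book, film} and {car, sport, food}, and give hub $h$ the set {music, car, travel}. Any two of these sets share at most one keyword. Yet the system is not 1-isolated, because $h'$ collects "music" from one probe and "car" from another. Preventing this is the main difficulty when hubs have many probes.

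### 4.2 Construction

By (I1), a system with $m$ hubs has at most $Tm$ probes. We come close to this for all $m\le T^r$. The construction evaluates polynomials whose coefficients are vectors with prescribed inner products. Prescribing inner products follows Behrend [7] and Gowers and Janzer [14].

**Lemma 1.** *For all integers $1\le r<q\le T$ and $m\ge1$, there is an $r$-isolated system with at most $T$ keywords, at most $m$ hubs, and at least $T\min\{m,T^r\}\,e^{-30r^2\Lambda}$ probes.*

*Proof.* Set
$$d=\Big\lceil\sqrt{\ln T/\ln q}\,\Big\rceil,\qquad x=(T/q)^{1/d}q^{-(r+1)},\qquad C=\max\{1,\lfloor x\rfloor\}.$$
Consider all tuples $z=(z_0,\dots,z_r)$ of vectors in $\{0,\dots,C-1\}^d$. Group them by their Gram matrix $(\langle z_j,z_l\rangle)_{j,l}$. Let $Z$ be a largest group and $G$ its Gram matrix. For $z\in Z$, define
$$P_z(X)=\sum_{l=0}^r z_lX^l,\qquad h(z)=(z_0,\dots,z_{r-1}),\qquad Q(z)=\{(i,P_z(i)):1\le i\le q\}.$$
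The probes are the pairs $(h(z),Q(z))$. Thus a keyword is an evaluation point together with a vector.

*Condition (I1).* Suppose $h(z)=h(z')$ and that $Q(z)$ and $Q(z')$ intersect. Then $P_z(i)=P_{z'}(i)$ for some $i\ge1$, so $(z_r-z'_r)i^r=0$ and $z=z'$. In particular, there are $|Z|$ probes.

*Condition (I2).* Suppose a hub $h'=(y_0,\dots,y_{r-1})$ has $(i,P_z(i))\in\Gamma(h')$ for $r+1$ values of $i$. For each such $i$, some $z'\in Z$ has $h(z')=h'$ and $P_{z'}(i)=P_z(i)$. Fix $j<r$. Since $z$ and $z'$ have the same Gram matrix,
$$\langle y_j,P_z(i)\rangle=\langle z'_j,P_{z'}(i)\rangle=\sum_l G_{jl}\,i^l=\langle z_j,P_z(i)\rangle .$$
The real polynomial $\langle y_j-z_j,P_z(X)\rangle$ has degree at most $r$ and has $r+1$ roots, so it is zero. Its coefficient of $X^j$ gives $\langle y_j,z_j\rangle=\|z_j\|^2=G_{jj}$. Also $\|y_j\|^2=G_{jj}$, so $\|y_j-z_j\|^2=0$. This holds for all $j<r$, and therefore $h'=h(z)$.

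*Keywords.* Each coordinate of $P_z(i)$ is an integer between $0$ and $(C-1)q^{r+1}$. If $C=1$, only $q\le T$ keywords occur. Otherwise $C\le x$, and at most $q(Cq^{r+1})^d\le T$ occur.

*Probes.* We have $\ln q\le\Lambda$, $d\ln q\le2\Lambda$ and $(\ln T)/d\le\Lambda$. Since $C\ge x/2$,
$$C^d\ge T\,q^{-1-d(r+2)}\ge Te^{-(2r+5)\Lambda}.$$
Since $C\le T^{1/d}$ and $d\le q^d$, each Gram entry takes at most $dC^2\le e^{4\Lambda}$ values. Hence
$$|Z|\ge C^{d(r+1)}e^{-4(r+1)^2\Lambda}\ge T^{r+1}e^{-(r+1)(6r+9)\Lambda}\ge T^{r+1}e^{-30r^2\Lambda}.$$

*Hubs.* There are at most $C^{dr}\le T^r$ hubs. If there are more than $m$, keep the $m$ hubs with the most probes. This retains at least a fraction $m/T^r$ of the probes. ∎

### 4.3 Encoding a System in a Social Network

We now hide $k$ independent symbols behind every probe. An approximate answer may reveal only a small fraction of them, so the alphabet must be large enough to make guessing useless. For $0\le r<q$ and $r/q<\rho\le1$, let
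$$\gamma=\frac{\rho q-r}{q-r},\qquad L=\lceil 8e/\gamma\rceil\le 23/\gamma .$$

**Lemma 2.** *Suppose there is an $r$-isolated system with at most $T$ keywords, at most $n/(2kL)$ hubs, and $M\ge1$ probes. An index with ratio $\rho$ on either of the following classes has size at least $\gamma kM/4-3$:*

*(a) instances with no edges and $kqM$ nonzero weights, all equal to 1;*

*(b) provided $r\ge1$ and $kT\le n/2$, instances with $kqM$ edges, all of probability 1, and fixed public profiles in which each user has at most one keyword.*

*Proof.* Let the probes be $(h_j,Q_j)$ for $j\in[M]$. Create a user $(i,h,\ell)$ for every $i\in[k]$, hub $h$ and $\ell\in[L]$. This takes at most $n/2$ users. Draw independent uniform symbols $\xi_{ij}\in[L]$. For every $i$ and $j$, *assign* all keywords of $Q_j$ to the user $(i,h_j,\xi_{ij})$, and call that user *special for $j$*.

In case (a), a user has weight 1 on the keywords assigned to it. In case (b), these users have empty profiles. We add a target $(i,w)$ for each $i\in[k]$ and keyword $w$, with weight 1 on $w$ only. User $(i,h,\ell)$ has an edge to $(i,w)$ whenever it is assigned $w$. In both cases, any remaining users are isolated and have empty profiles.

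*A good answer contains special users.* Consider query $Q_j$. Its $k$ special users have value $q$ each and value $qk$ together. Every other user has value at most $r$:

- A non-special user with hub $h_j$ has value 0, by (I1).
- A user with another hub has value at most $r$, by (I2).
- A target in case (b) has value at most $1\le r$.

By subadditivity, an answer containing $g$ special users has value at most $gq+(k-g)r$. A successful answer has value at least $\rho qk$, and so $g\ge\gamma k$.

*Counting.* Fix the shared random bits so that, on average over $\xi$, at least half of the $M$ queries succeed. Then at least $M/4$ of them succeed with probability at least $1/3$ over $\xi$.

Each string $\sigma$ now determines answers $S_1,\dots,S_M$, each of size at most $k$. Let $H_\sigma(\xi)$ count the pairs $(i,j)$ with $(i,h_j,\xi_{ij})\in S_j$, and put $\alpha=\gamma kM/4$. With probability at least $1/3$, the string produced by the builder has $H_\sigma(\xi)\ge\alpha$.

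For a fixed $\sigma$, however, $H_\sigma$ is a sum of independent indicators with mean at most $kM/L$. The Chernoff bound gives
$$\Pr[H_\sigma\ge\alpha]\le\Big(\frac{e\,kM}{L\alpha}\Big)^{\alpha}=\Big(\frac{4e}{\gamma L}\Big)^{\alpha}\le2^{-\alpha}.$$
There are fewer than $2^{s+1}$ strings of length at most $s$. Thus $2^{s+1-\alpha}\ge1/3$, and $s\ge\alpha-3$. ∎

**Theorem 2.** *Let $0\le r<q\le T$, $q\ge2$ and $r/q<\rho\le1$. If $n\ge46k/\gamma$ and $N\ge qk$, every index with ratio $\rho$ has size at least*
$$\frac{\gamma^2}{400q}\,\min\{N,\,Tn,\,kT^{r+1}\}\;e^{-30r^2\Lambda}-3 .$$
*This holds on edgeless instances, and hence under any propagation model. If $r\ge1$ and $kT\le n/2$, it also holds on instances with at most $N$ edges and fixed public profiles that give each user at most one keyword.*

*Proof.* Let $m=\lfloor n/(2kL)\rfloor$. Then $m\ge1$ and $m\ge\gamma n/(92k)$. For $r\ge1$, Lemma 1 gives a system of $M_0$ probes with
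$$kM_0\ge\frac{\gamma}{92}\min\{Tn,kT^{r+1}\}\,e^{-30r^2\Lambda}.$$
For $r=0$, take one hub with $M_0=\lfloor T/q\rfloor\ge T/(2q)$ disjoint keyword sets.

Keep $M=\min\{M_0,\lfloor N/(kq)\rfloor\}$ probes. Then $kqM\le N$ and $kM\ge\min\{kM_0,N/(2q)\}$. Lemma 2 gives the claim. ∎

Theorem 2 allows $q$ to grow. For $q=T^{o(1)}$, $n\ge46qk$ and $N\ge qk$, even the vanishing ratio $2/q$ requires $\min\{N,Tn,kT^2\}/T^{o(1)}-3$ bits.

## 5. MATCHING INDEXES

In this section, $q$ and $\rho<1$ are constants. Each index is deterministic and succeeds on all queries. The first simply stores the instance, using $O(N\log(nT))$ bits.

### 5.1 A Table of Answers

**Lemma 3.** *For $t=\lceil\rho q\rceil$, there is an index with ratio $\rho$ and size $O(kT^t\log(nT))$.*

*Proof.* For each nonempty set $P$ of at most $t$ keywords, store an optimal seed set and the rank of $OPT_P$ among these values. Queries of length at most $t$ are looked up directly. For a longer query $Q$, return the seeds of its $t$-subset $P$ with the largest $OPT_P$.

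Let $S^*$ be optimal for $Q$. The $t$ keywords with the largest $f_w(S^*)$ contribute at least $(t/q)\,OPT_Q$. Hence $OPT_P\ge\rho\,OPT_Q$, and $f_Q\ge f_P$ completes the proof. ∎

### 5.2 Truncated RR Sets

The factor $k$ in the RR index can be removed by discarding large samples and reserving a few seeds to cover them. This idea is known [6, 15, 22]. We include the adaptation for completeness.

**Lemma 4.** *For $n\ge2$, there is an index with ratio $\rho$ and size $O(Tn\log^3(nT))$.*

*Proof.* Let $\varepsilon=(1-\rho)/3$ and $O_w=OPT_{\{w\}}$, and ignore keywords with $W_w=0$. Seeding the $k$ heaviest users shows that $O_w\ge kW_w/n$.

Take $\theta_w=\lceil c_1k\ln n\cdot W_w/O_w\rceil=O(n\log n)$ RR sets for $w$, where $c_1$ is a large constant. Let $g_w(S)$ be $W_w/\theta_w$ times the number of these samples that meet $S$, and let $g_Q=\sum_{w\in Q}g_w$. By (1), the Chernoff bound and a union bound over at most $(n+1)^k$ sets, we can fix the samples so that
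$$|g_w(S)-f_w(S)|\le\varepsilon O_w/q\qquad\text{for all }|S|\le k.\tag{2}$$

Put $\Theta=3+\sum_w\theta_w$, $\lambda=(2/\varepsilon)\ln\Theta$ and $b=\lfloor\varepsilon k\rfloor$. Call a sample *large* if it has more than $\lambda n/k$ users. If $b=0$, no sample is large. Otherwise $b\ge\varepsilon k/2$, and $b$ uniform random users miss a given large sample with probability at most $e^{-b\lambda/k}\le1/\Theta$. In either case, some set $Y$ of at most $b$ users meets every large sample. Store $Y$, the numbers $W_w$ and $\theta_w$, and the samples that are not large.

*Size.* A sample $R$ meets $k$ uniform random users with probability at least $\frac12\min\{1,k|R|/n\}$. By (2), $g_w(S)\le2O_w$ whenever $|S|\le k$. Averaging over $S$ gives
$$\sum_R\min\{1,k|R|/n\}\le4\theta_wO_w/W_w=O(k\log n).$$
A stored sample has $|R|\le(\lambda n/k)\min\{1,k|R|/n\}$. Each keyword therefore uses $O(\lambda n\log n)$ identifiers, and $\lambda=O(\log(nT))$.

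*Ratio.* Return the set $S\cup Y$ with $|S|\le k-b$ that maximizes $g_Q(S\cup Y)$. The index determines this choice, because $Y$ meets every discarded sample. Let $S^*$ be an optimal set of exactly $k$ users. A random $(k-b)$-subset of $S^*$ retains in expectation at least a fraction $1-\varepsilon$ of $g_Q(S^*)$. By (2), $g_Q$ and $f_Q$ differ by at most $\varepsilon\,OPT_Q$ on feasible sets. The answer thus has value at least $((1-\varepsilon)^2-\varepsilon)\,OPT_Q\ge\rho\,OPT_Q$. ∎

*Proof of Theorem 1.* For the upper bound, use the smallest of the three indexes. For the lower bound, apply Theorem 2 with $r=\lceil\rho q\rceil-1$. Its constant factors are absorbed into $e^{-c\sqrt{\ln T}}$ because $T\ge2$. ∎

## 6. THE REMAINING GAP

One might expect a better proof to give $s^*=\Omega(B)$. We show that this is false.

Let $\mathrm{rs}(\nu)$ be the maximum number of triangles in a $\nu$-vertex graph in which every edge lies in exactly one triangle. Using Behrend's construction, Ruzsa and Szemerédi [19] proved $\mathrm{rs}(\nu)\ge\nu^2e^{-O(\sqrt{\ln\nu})}$. We also use the *triangle removal lemma*, which comes from the same work. It states that for every $\eta>0$ there is a $\zeta>0$ such that any $\nu$-vertex graph with at most $\zeta\nu^3$ triangles becomes triangle-free after deleting at most $\eta\nu^2$ edges.

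### 6.1 Sparsifying Common Neighbours

Let $F$ be a bipartite graph between $\nu$ rows and $\nu$ columns. Call a subgraph $F'$ *faithful* if any three rows with a common neighbour in $F$ include two rows with a common neighbour in $F'$.

**Lemma 5.** *Every such $F$ has a faithful subgraph with $o(\nu^2)$ edges, uniformly in $F$. It also has one with $O(\beta^{2/3}\nu^2\log\nu)$ edges, where $\beta=\mathrm{rs}(3\nu)/\nu^2$.*

*Proof.* Fix $D\ge1$. A pair of rows is *heavy* if it has more than $D$ common neighbours, and *light* otherwise. By random sampling, some set of at most $\lceil(2\nu/D)\ln\nu\rceil$ columns contains a common neighbour of every heavy pair. Put all edges at these columns into $F'$.

A *wedge* is a light pair together with one of its common neighbours. Choose a maximal family of wedges in which no two share an edge of $F$ or have the same pair of rows. Let it contain $\tau$ wedges, and add their $2\tau$ edges to $F'$.

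To see that $F'$ is faithful, take three rows with a common neighbour $v$. We are done if one of their pairs is heavy or is the pair of a chosen wedge. Otherwise, by maximality, each of the three wedges through $v$ shares an edge with a chosen wedge. So at least two of the three edges from these rows to $v$ lie in $F'$.

It remains to bound $\tau$. Form a tripartite graph on the columns and two copies of the rows. For each chosen wedge, plant a triangle on its column and its two rows, placing one row in each copy. The $\tau$ planted triangles are edge-disjoint. Every triangle in this graph consists of a chosen light pair and one of its common neighbours. There are therefore at most $\tau D$ triangles.

For the first claim, take $D=\sqrt\nu$. There are at most $\nu^{5/2}$ triangles, and destroying them all takes at least $\tau$ deletions. The removal lemma gives $\tau=o(\nu^2)$.

For the second, keep each planted triangle independently with probability $p=1/(2\sqrt D)$. A triangle that was not planted uses edges of three different planted triangles, so it survives with probability $p^3$. For each such survivor, discard one of those three. In expectation, at least $\tau p-\tau Dp^3=3\tau p/4$ planted triangles remain, and their union has no other triangle. Hence $\tau\le3\sqrt D\,\mathrm{rs}(3\nu)$, and
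$$|F'|\le6\sqrt D\,\beta\nu^2+\frac{2\nu^2\ln\nu}{D}+\nu .$$
Since $1/\nu\le\beta<2$, the choice $D=(2/\beta)^{2/3}$ proves the claim. ∎

### 6.2 A Subquadratic Index

**Theorem 3.** *Let $k=1$, $q=3$, $T=n$ and $N\ge n^2$, and fix $1/3<\rho<1/2$. Then*
$$s^*\ge n^2e^{-O(\sqrt{\ln n})}\qquad\text{and}\qquad s^*=o(n^2).$$
*Moreover, for an integer $c'$ depending only on $\rho$,*
$$s^*=O\Big(n^2\log^2n\cdot\big(\mathrm{rs}(c'n)/n^2\big)^{2/3}\Big).$$

*Proof.* The lower bound is Theorem 1 with $B=n^2$.

For the upper bounds, let $\delta=(1/2-\rho)/2$ and $J=\lceil1/\delta\rceil$. For each keyword $w$, store a best user $v_w$ and an $O(\log n)$-bit number $\mu_w$ with $(1-\delta)OPT_{\{w\}}\le\mu_w\le OPT_{\{w\}}$. Create rows $(w,j)$ for $0\le j\le J$, and join $(w,j)$ to user $v$ if $f_w(\{v\})\ge j\mu_w/J$. Add isolated columns so that both sides have size $\nu=(J+1)n$.

Store a faithful subgraph together with the edges from $(w,J)$ to $v_w$. A subgraph with $o(\nu^2)$ edges can be written in $o(\nu^2)$ bits, and any subgraph can be written with $O(\log\nu)$ bits per edge. Both size bounds therefore follow from Lemma 5.

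Let $u_w(v)$ be the largest $j\mu_w/J$ such that the edge from $(w,j)$ to $v$ is stored, or 0 if there is none. Then $u_w(v)\le f_w(\{v\})$. On query $Q$, return the user maximizing $\sum_{w\in Q}u_w(v)$. It suffices to find a user for whom this sum is at least $(1/2-2\delta)OPT_Q=\rho\,OPT_Q$.

Let $v^*$ be optimal. If some $w\in Q$ has $f_w(\{v^*\})\ge OPT_Q/2$, then $u_w(v_w)\ge(1-\delta)OPT_Q/2$, as required.

Otherwise $|Q|=3$, and any two keywords contribute more than $OPT_Q/2$ to the value of $v^*$. For each $w\in Q$, take the row $(w,j)$ adjacent to $v^*$ with the largest $j$. It satisfies $j\mu_w/J\ge f_w(\{v^*\})-\delta\,OPT_Q$. These three rows have the common neighbour $v^*$, so two of them have a common neighbour in the stored subgraph. The sum for that user is at least $(1/2-2\delta)OPT_Q$. ∎

In this setting, a lower bound of $n^2e^{-o(\sqrt{\ln n})}$ would therefore give $\mathrm{rs}(\nu)\ge\nu^2e^{-o(\sqrt{\ln\nu})}$. That is denser than what Behrend's construction provides.

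## 7. RELATED WORK

Reverse influence sampling is due to Borgs et al. [8] and was refined by Tang et al. [21]. Li, Zhang and Tan [17] turned it into a keyword index and proved no lower bound. Precomputed seed sets were used for topic-aware influence maximization in [2, 10], and Lemma 3 is an elementary version of that approach. Bateni et al. [6] obtained near-linear sketches for maximum coverage by truncating large samples. Guo et al. [15] and Zhang [22] stop a reverse search when it meets a reserved seed. Seddighin [20] and Zhang [22] recently removed the factor $k$ from the running time of influence maximization. Lemma 4 follows this line of work, and we claim no novelty for it.

The closest space lower bounds concern estimating function values. Liberty et al. [18] and Chierichetti et al. [11] give tight bounds for itemset frequencies and coverage functions. There the query is a set to be evaluated, whereas our index chooses its own seeds. For $k=1$, $OPT_Q$ is a maximum of $n$ additive functions of $Q$, known as an XOS function. The lower bounds for sketching and learning such functions in [4, 5] use families of sets with small intersections, with one hidden bit per additive function. Lemmas 1 and 2 hide $T^{1-o(1)}$ bits per user. Afshani and Nielsen [1] prove space–time bounds for exact multi-pattern queries in the pointer machine model. Carmel et al. [9] give approximation guarantees for pruned inverted files on short queries. We know of no earlier result that determines the size of a KB-TIM index as a function of query length and ratio, even for $k=1$.

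Our combinatorial tools descend from Behrend [7] and Ruzsa and Szemerédi [19]. For $r=1$ and fixed $q$, Lemma 1 is essentially the construction of Erdős, Frankl and Rödl [12]. Gowers and Janzer [14] prescribe all inner products of a configuration so that a few of its points determine the rest. Lemma 1 is a lattice form of their idea, adapted to condition (I2). Goel et al. [13] used Ruzsa–Szemerédi graphs to hide information from algorithms for approximate matching, and Assadi et al. [3] used regularity to obtain $o(n^2)$ space for that problem. Sections 4.3 and 6 play the corresponding roles for keyword indexes.

## 8. CONCLUSION

For fixed query length and ratio, and budgets as in Theorem 1, one of three simple indexes is within a factor $T^{o(1)}\mathrm{polylog}\,n$ of the optimal size. It stores the input, truncated per-keyword samples, or the answers to shorter queries. In the case covered by Theorem 3, the remaining gap is tied to the Ruzsa–Szemerédi problem.

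These bounds are asymptotic and worst-case, and they do not predict sizes for a particular dataset with a few hundred keywords. They also concern space alone. The table of Lemma 3 requires solving NP-hard problems offline, and Lemma 4 optimizes exhaustively at query time. The best trade-off between index size and query time remains open.

## REFERENCES

[1] P. Afshani and J. S. Nielsen. Data structure lower bounds for document indexing problems. In *ICALP*, 2016.

[2] Ç. Aslay, N. Barbieri, F. Bonchi, and R. Baeza-Yates. Online topic-aware influence maximization queries. In *EDBT*, 2014.

[3] S. Assadi, S. Behnezhad, S. Khanna, and H. Li. On regularity lemma and barriers in streaming and dynamic matching. In *STOC*, 2023.

[4] A. Badanidiyuru, S. Dobzinski, H. Fu, R. Kleinberg, N. Nisan, and T. Roughgarden. Sketching valuation functions. In *SODA*, 2012.

[5] M.-F. Balcan, F. Constantin, S. Iwata, and L. Wang. Learning valuation functions. In *COLT*, 2012.

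[6] M. Bateni, H. Esfandiari, and V. Mirrokni. Almost optimal streaming algorithms for coverage problems. In *SPAA*, 2017.

[7] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *PNAS*, 32:331–332, 1946.

[8] C. Borgs, M. Brautbar, J. Chayes, and B. Lucier. Maximizing social influence in nearly optimal time. In *SODA*, 2014.

[9] D. Carmel et al. Static index pruning for information retrieval systems. In *SIGIR*, 2001.

[10] W. Chen, T. Lin, and C. Yang. Real-time topic-aware influence maximization using preprocessing. arXiv:1403.0057, 2014.

[11] F. Chierichetti, M. Giacchini, R. Kumar, A. Panconesi, E. Tani, and A. Tomkins. Sketching intersection profiles: A simple proof and three applications. arXiv:2606.13182, 2026.

[12] P. Erdős, P. Frankl, and V. Rödl. The asymptotic number of graphs not containing a fixed subgraph and a problem for hypergraphs having no exponent. *Graphs Combin.*, 2:113–121, 1986.

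[13] A. Goel, M. Kapralov, and S. Khanna. On the communication and streaming complexity of maximum bipartite matching. In *SODA*, 2012.

[14] W. T. Gowers and B. Janzer. Generalizations of the Ruzsa–Szemerédi and rainbow Turán problems for cliques. arXiv:2003.02754, 2020.

[15] Q. Guo, S. Wang, Z. Wei, and M. Chen. Influence maximization revisited: Efficient reverse reachable set generation with bound tightened. In *SIGMOD*, 2020.

[16] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *KDD*, 2003.

[17] Y. Li, D. Zhang, and K.-L. Tan. Real-time targeted influence maximization for online advertisements. *PVLDB*, 8(10), 2015.

[18] E. Liberty, M. Mitzenmacher, J. Thaler, and J. Ullman. Space lower bounds for itemset frequency sketches. In *PODS*, 2016.

[19] I. Z. Ruzsa and E. Szemerédi. Triple systems with no six points carrying three triangles. *Colloq. Math. Soc. János Bolyai*, 18:939–945, 1978.

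[20] S. Seddighin. Maximizing social influence in almost linear time. arXiv:2609.36236, 2026.

[21] Y. Tang, X. Xiao, and Y. Shi. Influence maximization: Near-optimal time complexity meets practical efficiency. In *SIGMOD*, 2014.

[22] Z. Zhang. Budget-independent influence maximization in nearly linear time. arXiv:2609.23604, 2026.
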